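# Optimal Separations Between Restricted-Game and Global Policy-Space Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-Space Response Oracles (PSRO) solve a zero-sum game by repeatedly adding a best response to a population. Zhang et al. (2026) showed that every deterministic solver that sees only the restricted game needs $N-1$ iterations on some $N\times N$ game with equilibrium support size $S$. On that game their Global PSRO, with pool size $K$, needs at most $2+2S/(1-(1-c)^{K-1})$ iterations in expectation, for a game-dependent $c>0$. We strengthen both sides of this separation. On our games Global PSRO always finishes in $S+2$ iterations, even with $K=1$. With high probability, every randomized, history-dependent restricted-game solver needs $N-1$ iterations and remains almost maximally exploitable for $N-3$ of them. We then determine how large such gaps can be when payoffs are multiples of $1/B$. On games that Global PSRO solves with a fixed pool size in a fixed number $T\ge3$ of iterations, the optimal restricted-game complexity is $\Theta(\min\{N,\log B\})$. On games that a fully informed solver solves in a fixed number $L\ge2$ of iterations, it is $\Theta(\min\{N,B^{e_L}\})$, where $e_L=\sum_{k=1}^L k(k-1)/(k+1)$.

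## 1 Introduction

The double oracle algorithm (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) grow a small population of strategies in a large game. In each iteration a meta-strategy solver (MSS) picks a mixture over the population, and an oracle adds a best response (BR) to it. The aim is to support a Nash equilibrium (NE) of the full game after few iterations.

Most MSSs are *restricted-game-based* (RGB): they use only payoffs inside the population. Zhang et al. (2026) proved that this restriction can be costly. For every deterministic RGB-MSS they build a game on which it either fails or adds all $N$ strategies. On the same game a fully informed MSS needs only $S+2$ iterations. Their Global PSRO, which selects among $K$ candidates by Population Exploitability (PE), reaches a NE after $T^\star$ iterations, where
$$
\mathbb E[T^\star]\le\min\Big\{2+\frac{2S}{1-(1-c)^{K-1}},\;N-1\Big\}.\tag{1}
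$$
These are their Theorems 3.2, 3.3 and 4.3.

This separation leaves three questions open. First, $c$ is not quantified, and for small $c$ the right side of (1) is the trivial bound $N-1$. Second, the proof of (1) finds equilibrium strategies by random sampling, which a randomized RGB solver can also do, so it does not isolate the benefit of global information. Third, the lower bound concerns exact equilibria and allows arbitrary payoff precision.

Our contributions address all three.

- We replace (1) by the sure bound $S+2$, which is within one iteration of optimal on our games. We extend the lower bound to randomized, history-dependent solvers and to approximate equilibria, with one hard distribution for all solvers (Theorem 3.2).
- We show that, for a fixed pool size and horizon, the worst-case advantage of Global PSRO is proportional to the number of bits in a payoff, capped at $N$ (Theorem 4.1).
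- We determine the worst-case advantage of a fully informed MSS up to a factor depending only on its horizon. The upper bound holds in general symmetric games, and the lower bound also applies to Global PSRO (Theorem 4.3).

## 2 Preliminaries

### 2.1 Games

We consider symmetric zero-sum games with a finite strategy set $\Pi$, an initial strategy $\pi_0$, and payoffs $U(\pi,\pi')=-U(\pi',\pi)\in[-1,1]$, extended bilinearly to mixtures. For an integer $B\ge2$, a game has *resolution $B$* if every payoff is an integer multiple of $1/B$.

### 2.2 Restricted Games and Oracles

The population after $t$ iterations is $\Pi_t$, with $\Pi_0=\{\pi_0\}$. An iteration queries a mixture in $\Delta(\Pi_t)$ and appends an exact pure BR. Repeated answers count as iterations and are kept as duplicates.

Our upper bounds hold however the oracle breaks ties. In our lower bounds it returns the first BR in a fixed order of $\Pi$. Such an oracle is *consistent*: if its answer lies in a subgame containing the population, it gives the same answer in that subgame.

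### 2.3 Population Exploitability and Global PSRO

Define
$$
\epsilon(\sigma)=\max_{\pi\in\Pi}U(\pi,\sigma),\qquad \mathcal{PE}(P)=\min_{\sigma\in\Delta(P)}\epsilon(\sigma).
$$
Both lie in $[0,1]$. A procedure *reaches a NE* when its population has PE zero.

A round of exact-oracle Global PSRO (Zhang et al., 2026) has two steps, each counted as one iteration.

1. **Candidate step.** Compute BRs to a pool of $K$ mixtures, one of which is a NE of the restricted game. Add a candidate that minimizes the PE of the enlarged population.
2. **Evaluation step.** Add a BR to a least exploitable mixture over the enlarged population.

The other $K-1$ mixtures may come from any rule that uses the restricted game and random bits. In (1) they are uniform samples. A *run* is any outcome of the sampling and of all ties.

## 3 Revisiting Restricted-Game-Based PSRO

An RGB-MSS in the sense of Zhang et al. is a function from restricted payoff matrices to mixtures. Our lower bounds cover a larger class.

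**Definition 3.1.** An *adaptive RGB solver* chooses each query as a measurable function of a random seed, the earlier queries and answers, and the restricted payoff matrix.

The bound (1) equals $N-1$ when $N\le S+2$, so only $N\ge S+3$ is of interest.

**Theorem 3.2 (Separation).** *Let $S\ge1$ be odd, $N\ge S+3$ and $\eta,\delta\in(0,1)$, and fix any tie-breaking order. There is a family $\mathcal F$ of $N\times N$ symmetric zero-sum games, each having a unique NE, of support size $S$, with the following properties.*

*(i) On every game in $\mathcal F$ and for every $K\ge1$, every run of Global PSRO reaches the NE within $S+2$ iterations. No MSS reaches it in fewer than $S+1$.*

*(ii) There is one distribution on $\mathcal F$ under which every adaptive RGB solver satisfies, with probability at least $1-\delta$,*
$$
\mathcal{PE}(\Pi_{N-3})\ge1-\eta\qquad\text{and}\qquad\mathcal{PE}(\Pi_{N-2})>0.\tag{2}
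$$

*(iii) For every adaptive RGB solver there is a game in $\mathcal F$ on which, with probability at least $1-\delta$, (2) holds and the NE is not reached before all $N$ strategies are in the population. For a deterministic solver this holds surely.*

The proof is in Appendix A.1. Against mixtures of $\pi_0$ and $\pi_1$, the payoffs of successive strategies form lines of alternating slope that close in on a random point. An RGB solver uncovers these lines one at a time. The final point is the least exploitable mixture, so the first evaluation step of Global PSRO goes straight to it.

## 4 Optimal Restricted-Game Methods

The games above use exponentially fine payoffs. We now ask what RGB solvers can achieve at a given resolution.

Double oracle adds a new strategy in every iteration until it reaches a NE. Alternating any solver with double oracle therefore caps its iteration count at $2N$, at the cost of a factor of two. All upper bounds of the form $O(\min\{N,\cdot\})$ use this observation.

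### 4.1 Competing with Global PSRO

At finite resolution, a least exploitable mixture can be found exactly by BR queries alone. This limits the advantage of PE evaluation.

**Theorem 4.1.** *(i) For every $B$, $K$ and pool rule, some adaptive RGB solver has the following property on all games of resolution $B$. For each $T$, after $O(KT^4\log B)$ iterations its population contains that of a run of Global PSRO after $T$ iterations.*

*(ii) Suppose $N'=\min\{N,\lfloor\frac19\log_2B\rfloor\}\ge4$. There is a distribution on games with $N'$ strategies and resolution $B$ on which every run of Global PSRO reaches a NE within three iterations. Under it, every adaptive RGB solver has PE above $1/3$ after $\lfloor(N'-1)/4\rfloor$ iterations with probability at least $1/2$.*

The proof is in Appendix A.2. Fix $K$ and $T\ge3$, and consider the games with at most $N$ strategies and resolution $B$ that Global PSRO always solves in $T$ iterations. By the theorem, the optimal worst-case RGB iteration count on these games is $\Theta(\min\{N,\log B\})$. In particular, for fixed $S$, any family as in Theorem 3.2 needs resolution $2^{\Omega(N)}$.

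### 4.2 Competing with a Fully Informed Solver

**Definition 4.2.** A game is *$L$-solvable* if some MSS that knows the whole game reaches a NE within $L$ iterations, however the oracle breaks ties.

For a list $P$ of $k$ strategies, let $u_P(\pi)\in\mathbb R^k$ be the payoff vector of $\pi$ against $P$, and set
$$
Q_P=\operatorname{conv}\{u_P(\pi):\pi\in\Pi\}-\mathbb R^k_{\ge0}.
$$
Every mixture over $P$ has a BR whose payoff vector is a vertex of $Q_P$. It therefore suffices to branch over vertices.

> **Algorithm 1: Vertex search**
>
> 1. Set $\mathcal L_1=\{(\pi_0)\}$.
> 2. For $k=1,2,\dots$:
>    - For each $P\in\mathcal L_k$, use queries in $\Delta(P)$ to find a set $A(P)$ with one strategy for each vertex of $Q_P$ (Lemma A.3).
>    - Set $\mathcal L_{k+1}=\{(P,\pi):P\in\mathcal L_k,\ \pi\in A(P)\}$.

Algorithm 1 needs to know only $B$. It is deterministic and can recompute its history from the restricted payoff matrix, so it is an RGB-MSS in the original sense. Let
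$$
e_L=\sum_{k=1}^L\frac{k(k-1)}{k+1},\qquad\text{so that}\quad e_2=\tfrac23,\quad e_3=\tfrac{13}6,\quad e_4=\tfrac{137}{30}.
$$

**Theorem 4.3.** *Fix $L\ge2$ and $\eta\in(0,1/2]$. Consider the $L$-solvable games of resolution $B$ with at most $N$ strategies, where $N\ge2$.*

*(i) Algorithm 1, alternated with double oracle, reaches a NE on each of them within $O_L(\min\{N,B^{e_L}\})$ iterations.*

*(ii) Under some distribution on these games, every adaptive RGB solver needs $\Omega_L(\min\{N,B^{e_L}\})$ iterations to reach a NE, with probability at least $1/2$.*

*(iii) Under some distribution on these games, every adaptive RGB solver needs $\Omega_{L,\eta}(\min\{\sqrt N,B^{e_L}\})$ iterations to bring PE below $1-\eta$, with probability at least $1/2$.*

*Parts (ii) and (iii) hold even if the solver is always told the whole function $\epsilon$ on $\Delta(\Pi_t)$.*

The proof is in Appendix A.3. Thus a gap of $L$ against $\Omega(N)$ iterations is possible exactly when $B=\Omega(N^{1/e_L})$. For three-iteration shortcuts, such as those of Zhang et al. with $S=1$, the threshold is $N^{6/13}$. When $N$ is unrestricted, $\Theta(B^{e_L})$ is the complexity of both exact and very coarse equilibria.

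Given $\epsilon$, a round of Global PSRO uses $K+1$ BR calls. If it resolves ties without further knowledge of the game, it therefore needs $\Omega_L(\min\{N,B^{e_L}\}/K)$ rounds on some $L$-solvable game.

## 5 Related Work

**Lower bounds for double oracle.** The closest work is Zhang et al. (2026), from which we take the problem and the idea of a long chain with a shortcut from a small core. Zhang and Sandholm (2024) analyze the bigger-number game and its weak variant, both of which appear inside our constructions. Li and Huang (2026, Proposition 3.9) show that these games require linearly many rounds for every MSS. That bound includes fully informed solvers, so it gives no separation. Hazan and Koren (2016) obtain a $\widetilde\Theta(\sqrt N)$ bound in a model where undiscovered strategies may also be accessed.

**Globally informed expansion.** Responding to a least exploitable mixture is the update of Anytime PSRO (McAleer et al., 2022). Selection by post-expansion PE is due to Zhang et al. (2026).

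**Convex optimization and lattice polytopes.** Hiding a minimizer in nested intervals is a classical technique (Nemirovski and Yudin, 1983). Optimization by centerpoint cuts is also known (Basu and Oertel, 2017), as is recovering a polytope with one oracle call per vertex and facet (Emiris et al., 2013). The exponent $e_L$ comes from the face counts of Andrews (1963) and Bárány and Larman (1998).

## 6 Conclusions and Discussions

PE evaluation can reduce $N-1$ iterations to $S+2$, and neither randomness nor memory replaces it. For a fixed pool size and horizon, its advantage is logarithmic in the payoff resolution, while the advantage of knowing the whole game is polynomial.

All results assume exact oracles, and we report no experiments. We do not claim that the dependence on $K$ and $T$ in Theorem 4.1(i) is optimal. We also do not know whether $\sqrt N$ in Theorem 4.3(iii) can be replaced by $N$.

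## A Theoretical Analysis

### A.1 Proof of Theorem 3.2

**Roadmap.** Steps 1 and 2 define the games and find their equilibrium. Step 3 proves (i). Step 4 shows that a query can skip ahead only by hitting a narrow window. Steps 5 and 6 deduce (ii) and (iii).

**Step 1: The games.** Let $n=N-S\ge3$. Choose $\rho\le\min\{1/32,\eta/7\}$ with $1/\rho$ a positive integer, and put $\gamma=\rho/(4N)$. A game in $\mathcal F$ is specified by positive scales $\lambda_j$ and offsets $w_j$, for $1\le j\le n-1$, satisfying
$$
\lambda_1\le\rho/8,\qquad\lambda_{j+1}\le\lambda_j/8,\qquad w_j\in[\lambda_j,2\lambda_j].
$$
The offsets strictly decrease, and $\sum_{l\ge j}w_l\le3\lambda_j$. Starting from $(x_1,y_1)=(4\rho,1-4\rho)$, set
$$
x_{j+1}=x_j+(-1)^jw_j,\qquad y_{j+1}=y_j+\rho^{j-1}w_j.
$$
For $1\le j\le n$ define the line
$$
f_j(p)=y_j+s_j(p-x_j),\qquad s_j=(-1)^j\rho^{j-1}.
$$
Then $f_1(p)=1-p$, and $f_j$ meets $f_{j+1}$ at $(x_{j+1},y_{j+1})$. Also $x_j\in[3\rho,5\rho]$ and $y_j\in[1-4\rho,1-3\rho]$. Hence $f_j(p)\in[1-5\rho,1-2\rho]$ for $j\ge2$ and $p\in[0,1]$.

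The strategies are $\pi_0,\dots,\pi_{N-1}$. For $i>k$ let
$$
U(\pi_i,\pi_k)=\begin{cases}
f_i(k)& i\le n,\ k\le1,\\
1& i\le n,\ k=i-1\ge2,\\
1-2\rho& i\le n,\ 2\le k\le i-2,\\
1-6\rho-\gamma(2i+2k+1)& n<i\le N-2,\\
\rho& n<i=N-1,\ k<n,\\
-\gamma\sum_{l=n}^{N-2}U(\pi_l,\pi_k)& n<i=N-1,\ k\ge n,
\end{cases}\tag{3}
$$
and extend by skew-symmetry. The first three cases lie in $[1-5\rho,1]$, the fourth in $[1-7\rho,1-6\rho)$, and the last two in $[-\rho,\rho]$. The last three cases occur only when $S\ge3$.

For $1\le i\le n$, strategy $\pi_i$ earns $f_i(p)$ against $(1-p)\pi_0+p\pi_1$. The subgame on $C_j=\{\pi_i:i\le j\}$ depends only on the offsets $w_l$ with $l<j$. We record two facts.

- **(A)** If $i>\max\{n,j+1\}$, then $\pi_{j+1}$ earns strictly more than $\pi_i$ against every member of $C_j$.
- **(B)** For $k=0$ and for $2\le k\le N-2$, the unique BR to $\pi_k$ is $\pi_{k+1}$.

Fact (A) follows from the three ranges and the monotonicity of the fourth case in $i$. For (B), note that members of $C_k$ earn at most zero against $\pi_k$. If $k<n$, only $\pi_{k+1}$ earns $1$. If $n\le k\le N-3$, apply (A). If $n\le k=N-2$, then $U(\pi_{N-1},\pi_k)=\gamma\sum_{l=n}^{N-3}U(\pi_k,\pi_l)>0$.

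**Step 2: The equilibrium.** Every member of $E=\{\pi_n,\dots,\pi_{N-1}\}$ strictly beats every strategy outside $E$. For $S=1$ this makes $\pi_n$ the unique equilibrium strategy.

For $S\ge3$, let $\sigma^\star$ be proportional to $\pi_{N-1}+\gamma\sum_{l=n}^{N-2}\pi_l$. By (3) it earns zero against $\pi_n,\dots,\pi_{N-2}$. It earns zero against itself, hence also against $\pi_{N-1}$. So it is an equilibrium strategy.

Any equilibrium strategy $\sigma$ has $U(\sigma^\star,\sigma)\le0$ and is therefore supported on $E$. The numbers $U(\pi,\sigma)$, $\pi\in E$, are nonpositive and have $\sigma^\star$-average zero. They all vanish, so $\sigma$ lies in the kernel of the payoff matrix on $E$.

We show that this kernel is a line, using the parity argument of Laffond et al. (1997). Divide the payoff matrix on $E\setminus\{\pi_{N-1}\}$ by $\gamma$. The result has even order, zero diagonal and odd off-diagonal entries, since $(1-6\rho)/\gamma$ is an even integer. Its square is the identity modulo $2$, so it is nonsingular. Hence $\sigma=\sigma^\star$.

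A population therefore has PE zero exactly when it contains $E$. Moreover, $\pi_{N-2}$ earns at least $1-7\rho\ge1-\eta$ against all of $C_{N-3}$. Consequently,
$$
\Pi_t\subseteq C_t\ \text{ for all }t\le N-2\quad\Longrightarrow\quad(2).\tag{4}
$$

**Step 3: Global PSRO.** By (B), the first iteration of any procedure adds $\pi_1$. Since $\pi_0,\pi_1\notin E$, at least $S+1$ iterations are necessary.

Consider the first evaluation step. For $j\le n-2$, the difference $x_n-x_{j+1}$ is an alternating sum of strictly decreasing terms, and its sign is opposite to that of $s_j$. Thus $f_j(x_n)<y_{j+1}\le y_n$. Strategy $\pi_0$ and the strategies of index above $n$ also earn less than $y_n$. So the BRs at $p=x_n$ are exactly $\pi_{n-1}$ and $\pi_n$. Their slopes have opposite signs, so $p=x_n$ is the unique least exploitable mixture. Iteration 2 therefore adds $\pi_{n-1}$ or $\pi_n$.

Say that a population is in *state $k$*, for $k\ge n-1$, if its largest index is $k$ and it contains every $\pi_l$ with $n\le l\le k$. State $N-1$ has PE zero.

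*A candidate step moves state $k\le N-2$ to state $k+1$.* Strategy $\pi_k$ strictly beats the rest of the population, so it is the restricted NE. By (B), $\pi_{k+1}$ is a candidate. By (A), every other candidate lies in $C_k$. If $k=N-2$, only $\pi_{k+1}$ gives PE zero. If $k\le N-3$, then (3) gives
$$
U(\pi_{k+2},\pi_{k+1})<\min_{l\le k}U(\pi_{k+1},\pi_l).
$$
The left side is $\epsilon(\pi_{k+1})$, an upper bound on the PE after adding $\pi_{k+1}$. The right side is a lower bound on the PE of any population in $C_k$. So $\pi_{k+1}$ is selected.

*An evaluation step moves state $k\in[n,N-3]$ to state $k+1$.* For $\sigma\in\Delta(C_k)$, the fourth case of (3) gives
$$
\epsilon(\sigma)\ge U(\pi_{k+1},\sigma)\ge U(\pi_{k+1},\pi_k)=\epsilon(\pi_k).
$$
The second inequality is strict unless $\sigma=\pi_k$. The step therefore responds to $\pi_k$ and adds $\pi_{k+1}$.

So every round after the first either raises the state by two or ends in a state at least $N-2$. After $(S-1)/2$ such rounds, that is, after $S+1$ iterations in total, the state is at least $n-1+(S-1)=N-2$. One more candidate step reaches the NE. This proves (i).

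**Step 4: Skipping requires hitting a window.** For a mixture $\sigma$ with positive mass on $\{\pi_0,\pi_1\}$, let $p(\sigma)=\sigma(\pi_1)/(\sigma(\pi_0)+\sigma(\pi_1))$. For $1\le j\le n-2$, say that $\sigma$ *hits window $j$* if $p(\sigma)$ is defined and $|p(\sigma)-x_{j+1}|<4\lambda_{j+1}$. By convention, windows $j\ge n-1$ are never hit.

**Lemma A.1.** *If $j\ge1$ and $\sigma\in\Delta(C_j)$ does not hit window $j$, then every BR to $\sigma$ lies in $C_{j+1}$.*

*Proof.* By (A), it suffices to exclude $\pi_i$ with $j+2\le i\le n$. This strategy earns $1-2\rho$ against each of $\pi_2,\dots,\pi_j$. If $p(\sigma)$ is undefined and $k$ is the largest index in the support of $\sigma$, then $\pi_{k+1}$ earns strictly more.

Otherwise write $p=p(\sigma)$, $d=|p-x_{j+1}|$ and $\lambda=\lambda_{j+1}$. We have $y_i-y_{j+1}\le3\rho^j\lambda$, $|x_i-x_{j+1}|\le3\lambda$ and $|s_i|\le\rho^{j+1}$. Hence, whatever the value of $d$,
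$$
f_i(p)\le y_{j+1}+\rho^j\big(3\lambda+\rho(d+3\lambda)\big).\tag{5}
$$
Since $d\ge4\lambda$ and $\rho<1/7$, this is strictly less than $y_{j+1}+\rho^jd$.

Let $\mu=(1-\theta)\pi_{j+1}+\theta\pi_j$, where $\theta=2\rho/(1+\rho)$. The payoff lines of $\pi_{j+1}$ and $\mu$ pass through $(x_{j+1},y_{j+1})$ with slopes $s_{j+1}$ and $-s_{j+1}$. One of them therefore equals $y_{j+1}+\rho^jd$ at $p$. Both $\pi_{j+1}$ and $\mu$ earn at least $1-2\rho$ against each of $\pi_2,\dots,\pi_j$. (When $j\ge2$, $\mu$ earns $1-\theta$ against $\pi_j$.) So one of the two earns strictly more than $\pi_i$ against $\sigma$. ∎

**Step 5: One distribution for all solvers.** Fix an integer $m\ge2$ and set
$$
\lambda_j=\rho(8m)^{-j},\qquad w_j=\lambda_j(1+\xi_j/m),\tag{6}
$$
where the $\xi_j$ are independent and uniform on $\{0,\dots,m-1\}$. Given the earlier offsets, the $m$ possible values of $x_{j+1}$ are spaced $8\lambda_{j+1}$ apart. A fixed mixture thus hits window $j$ with conditional probability at most $1/m$.

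Fix the solver's seed and reveal the offsets gradually. We maintain a counter $J_t$, starting from $J_1=1$, with three properties:

- $\Pi_t\subseteq C_{J_t}$;
- the revealed offsets are those of index below $J_t$, and they determine the history;
- the unrevealed offsets are independent and have their original distributions.

Given the next query, examine $k=J_t,J_t+1,\dots$ in turn, revealing $w_k$ if it exists. Stop at the first $k$ whose window is not hit, and set $J_{t+1}=k+1$. By Lemma A.1 the answer lies in $C_{k+1}$. By consistency, the answer and its payoffs against the population are determined by the revealed offsets. The three properties persist, and
$$
\Pr[J_{t+1}-J_t>i\mid\text{past}]\le m^{-i}\qquad(i\ge0).\tag{7}
$$
Take $m\ge N/\delta$. A union bound gives $J_t=t$ for all $1\le t\le N-2$ with probability at least $1-\delta$. With (4), this proves (ii).

**Step 6: Forcing every strategy.** Fix a solver. Say that it *skips at $j$* if the first answer outside $C_j$ exists and is not $\pi_{j+1}$. By (A) and (B), this requires $1\le j\le n-2$.

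Put $\lambda_1=\rho/8$, and draw the $w_j$ independently and uniformly from $[\lambda_j,2\lambda_j]$. Given $\lambda_1,\dots,\lambda_j$, we choose $\lambda_{j+1}$ so that a skip at $j$ has probability at most $\delta/N$, whatever the later scales are.

Condition on the seed and on $w_1,\dots,w_{j-1}$. Let $\sigma_1,\sigma_2,\dots$ be the solver's queries when it is run on the subgame $C_j$. By consistency, the real run makes the same queries up to and including the first one answered outside $C_j$. For real $w$ define
$$
\varphi_t(w)=U^{w}(\pi_{j+1},\sigma_t)-\max_{\pi\in C_j}U(\pi,\sigma_t),
$$
where $U^w$ is computed from (3) with $w$ in place of $w_j$. Raising $w$ by $h$ raises the line $f_{j+1}$ by $(\rho^{j-1}+\rho^j)h$. In particular, $\varphi_t$ is nondecreasing.

Suppose a skip at $j$ occurs in iteration $t$, with answer $\pi_i$. Then $i\le n$ by (A), and $\sigma_t$ hits window $j$ by Lemma A.1. At $p=p(\sigma_t)$, inequality (5) and $f_{j+1}(p)\ge y_{j+1}-\rho^jd$ give
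$$
f_i(p)-f_{j+1}(p)<8\rho^j\lambda_{j+1}<\rho^{j-1}\lambda_{j+1}.
$$
Against $\pi_2,\dots,\pi_j$, strategy $\pi_{j+1}$ earns at least as much as $\pi_i$. Since $\pi_i$ is a BR, it follows that
$$
\varphi_t(w_j+\lambda_{j+1})>0.\tag{8}
$$

Let $w^\ast=\inf\{w:\varphi_t(w)>0\text{ for some }t\}\in[-\infty,\infty]$. Almost surely, $w_j\ne w^\ast$ and $x_{j+1}$ differs from the countably many numbers $p(\sigma_t)$. Define $D\in(0,\infty]$ as follows.

- If $w_j<w^\ast$, let $D=w^\ast-w_j$. By (8), a skip at $j$ implies $D\le\lambda_{j+1}$.
- If $w_j>w^\ast$, let $t_0$ be the least index with $\varphi_{t_0}(w_j)>0$. The real run leaves $C_j$ by iteration $t_0$. Let $D=\frac14\min_{t\le t_0}|p(\sigma_t)-x_{j+1}|$, omitting undefined terms. By Lemma A.1, a skip at $j$ again implies $D\le\lambda_{j+1}$.

Now remove the conditioning. The variable $D$ depends only on the seed and $w_1,\dots,w_j$, and it is almost surely positive. So there is a deterministic $\lambda_{j+1}\in(0,\lambda_j/8]$ with $\Pr[D\le\lambda_{j+1}]\le\delta/N$.

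With these scales, no skip occurs with probability at least $1-\delta$. By averaging, the same holds for some fixed offsets. Without skips, the strategies first appear in the order $\pi_1,\pi_2,\dots$. Then (4) applies, and $\pi_{N-1}\in E$ can only appear last. For a deterministic solver, an event of positive probability is certain. This proves (iii). ∎

### A.2 Proof of Theorem 4.1

We use the centerpoint theorem (Rado, 1946). It states that for every finite nonempty $X\subset\mathbb R^{k-1}$, some point of $\operatorname{conv}X$ has the property that every closed halfspace containing it contains at least $|X|/k$ points of $X$.

**Lemma A.2.** *Let $P$ be a list of $k$ strategies in a game of resolution $B$. Then $O(k^3\log B)$ queries in $\Delta(P)$ suffice to find $\mathcal{PE}(P)$, a least exploitable mixture, and a BR to it.*

*Proof.* Consider minimizing $v$ subject to $\sigma\in\Delta(P)$ and $\langle u_P(\pi),\sigma\rangle\le v$ for all $\pi$. This linear program has an optimal vertex. The vertex is determined by $\sum_i\sigma_i=1$ and $k$ further equations, each of the form $\sigma_i=0$ or $\langle u,\sigma\rangle=v$, where $u$ is one of the $(2B+1)^k$ possible payoff vectors. So a minimizer of $\epsilon$ lies in a set $X\subset\Delta(P)$ that depends only on $k$ and $B$, with
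$$
|X|\le\big((2B+1)^k+k\big)^k.
$$

Query a centerpoint $\bar\sigma$ of the remaining points of $X$. The answer reveals a payoff vector $u$ with $\epsilon(\bar\sigma)=\langle u,\bar\sigma\rangle$. Discard every $\sigma$ with $\langle u,\sigma\rangle\ge\langle u,\bar\sigma\rangle$. This removes at least a $1/k$ fraction of the remaining points, and each removed point has $\epsilon(\sigma)\ge\epsilon(\bar\sigma)$.

After at most $1+k\ln|X|=O(k^3\log B)$ queries nothing remains. A minimizer was removed at some stage, so the best query is itself a minimizer. ∎

**Part (i).** The solver keeps a simulated Global PSRO population inside its own. In each round it makes the $K$ pool queries and applies Lemma A.2 to the $K$ enlarged populations. This yields the selected candidate and the evaluation response. There are $\lceil T/2\rceil$ rounds, each on lists of length at most $T+1$. The total is $O(KT^4\log B)$ queries.

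**Part (ii).** Use the distribution (6) with $N'$ strategies, $S=1$, $\rho=1/32$ and $m=2$. Global PSRO needs at most three iterations by Step 3.

By (7), $\mathbb E[J_t]\le2t$. For $t=\lfloor(N'-1)/4\rfloor$, Markov's inequality shows that $\pi_{N'-1}\notin\Pi_t$ with probability at least $1/2$. In that case the PE is at least $1-5\rho=27/32$.

All $w_j$ and $x_j$ are multiples of $\rho\,16^{-N'}$, and all slopes are multiples of $\rho^{N'-1}$. So the games have resolution $B_0=2^{9N'}\le B$. Multiply all payoffs by $\lfloor B/B_0\rfloor B_0/B\in[1/2,1]$. The resolution becomes $B$, all payoff comparisons are unchanged, and the PE bound stays above $1/3$. ∎

### A.3 Proof of Theorem 4.3

Multiply payoffs by $B$, so that they are integers in $[-B,B]$. Write $\alpha_k=k(k-1)/(k+1)$. We use two results of Bárány and Larman (1998), valid for each $k\ge2$.

- **(BL1)** A full-dimensional lattice polytope in $\mathbb R^k$ of volume $V$ has $O_k(V^{(k-1)/(k+1)})$ faces of each dimension. For vertices this is due to Andrews (1963).
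- **(BL2)** For integers $r\ge1$, the polytope $H_{k,r}=\operatorname{conv}\{v\in\mathbb Z^k:\|v\|_2\le r\}$ has $\Theta_k(r^{\alpha_k})$ vertices.

**Step 1: The upper bound.**

**Lemma A.3.** *For a list $P$ of length $k$, the polyhedron $Q_P$ has $O_k(B^{\alpha_k})$ vertices. A strategy for each vertex can be found with $O_k(B^{\alpha_k})$ queries in total.*

*Proof.* One query suffices for $k=1$, so let $k\ge2$. Intersect $Q_P$ with the orthant $\{u:u_i\ge-B-1\text{ for all }i\}$. The result is the convex hull of the integer boxes with opposite corners $-(B+1)\mathbf 1$ and $u_P(\pi)$. It is a full-dimensional lattice polytope of volume at most $(2B+1)^k$. All vertices of $Q_P$ are interior to the orthant, and every facet contains a vertex, so no vertex or facet is lost. By (BL1), $Q_P$ has $O_k(B^{\alpha_k})$ vertices and facets.

To *probe* a mixture $\sigma$, query a nearby strictly positive mixture $\sigma'$. Choose $\sigma'$ to give distinct values to all points of $\{-B,\dots,B\}^k$ and to preserve every strict inequality between their values under $\sigma$. The returned payoff vector uniquely maximizes $\sigma'$ over $Q_P$, so it is a vertex. It also maximizes $\sigma$.

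Begin with any probe. Let $\widehat Q\subseteq Q_P$ be the convex hull of the vertices found so far, minus $\mathbb R^k_{\ge0}$. Its outer facet normals are nonnegative, and we normalize them to mixtures. Repeatedly probe a facet normal that has not been marked. If the answer lies beyond the facet, it is a new vertex. Otherwise the facet's hyperplane also defines a facet of $Q_P$, and we mark the normal.

Each probe finds a new vertex or marks a new facet of $Q_P$. When all facet normals of $\widehat Q$ are marked, all its defining inequalities hold on $Q_P$. Then $\widehat Q=Q_P$, and every vertex has been found. ∎

By induction, $|\mathcal L_k|=O_k(B^{\alpha_1+\dots+\alpha_{k-1}})$. Processing $\mathcal L_1,\dots,\mathcal L_L$ thus takes $O_L(B^{e_L})$ queries.

Now run the informed MSS against an oracle that, when the population is the list $P$, answers with a BR from $A(P)$. This is a valid way to break ties. After $L$ iterations the population is a list in $\mathcal L_{L+1}$ with PE zero. Algorithm 1 has found every strategy in that list. Alternating with double oracle gives (i).

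**Step 2: A tree of responses.** Fix an integer $r\ge1$ with $5L^2r\le\eta B$, taking $\eta=1/2$ for part (ii). Put $a=B-4L^2r$.

Let $V_1=\{0\}$. For $2\le k\le L$, let $V_k$ be the set of vertices of $H_{k,r}$ that uniquely maximize some probability vector $q$ with $q_k=\max_iq_i$. Signed coordinate permutations preserve $H_{k,r}$, and each vertex is mapped into $V_k$ by one of them. By (BL2),
$$
M:=\prod_{k=1}^L|V_k|=\Theta_L(r^{e_L}).
$$

Form a tree whose nodes of depth $k$ are the sequences in $V_1\times\dots\times V_k$, for $0\le k\le L$. Its root is $\pi_0$. It has $M$ leaves and at most $LM$ internal nodes.

Nodes of equal depth tie. Let $x$ have depth $k$ and last label $v\in V_k$. Against a node $y$ of depth $i<k$, set
$$
U(x,y)=a+v_{i+1}\,\mathbf 1[y\text{ is an ancestor of }x]+3Lrk\,\mathbf 1[y\text{ is the parent of }x],
$$
and extend by skew-symmetry. The displayed payoffs lie in $[a-r,B]\subseteq[(1-\eta)B,B]$.

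**Lemma A.4.** *Every nonroot node $x$ is the unique BR, among the nodes, to some mixture over its proper ancestors. It earns at least $a+2r$ against that mixture.*

*Proof.* Let $q$ be the vector that exposes the last label of $x$, with $q=(1)$ at depth one. Place weight $q_{i+1}$ on the ancestor of depth $i$. The siblings of $x$ earn strictly less than $x$ by the choice of $q$.

Since $q_k\ge1/L$, node $x$ earns at least $a-r+3Lrkq_k\ge a+2r$. Any node other than $x$ and its siblings collects at most one parent bonus. That bonus has size at most $3Lr(k-1)$ and weight at most $q_k$. Such a node therefore earns at most
$$
a+r+3Lr(k-1)q_k\le a-2r+3Lrkq_k.\qquad∎
$$

In each of the next two steps we define a reference game and, for every leaf $z$, a game $G_z$ in which $z$ is a pure equilibrium strategy. We draw $z$ uniformly, fix the solver's seed, and compare the two runs for $t=\lfloor M/2\rfloor<M$ iterations.

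**Step 3: Exact equilibria.** The reference game consists of the tree, a strategy $g_x$ for each leaf $x$, and strategies $h_1,\dots,h_M$. It has at most $(L+3)M$ strategies. Apart from those implied by skew-symmetry, its new nonzero payoffs are:

- $U(g_x,x)=1$;
- $U(h_j,y)=1+\mathbf 1[j=1]$ when $y$ is an internal node or some $g_x$;
- $U(h_j,h_i)=1+\mathbf 1[j=i+1]$ for $j>i$.

The game $G_z$ differs only in that $g_z$ and $z$ tie, and it uses the same tie-breaking order. Nothing beats $z$ in $G_z$. The new strategies earn at most $2<a+2r$ against internal nodes. By Lemma A.4, an informed MSS reaches $z$ through $L$ unique BRs, so $G_z$ is $L$-solvable.

Consider a query in the reference game. Let $i$ be the largest index with $h_i$ in its support, or $i=0$ if there is none. We claim that no $h_j$ with $j\ge i+2$ is a BR. If the query has mass outside the leaves, $h_{i+1}$ earns strictly more than $h_j$. Otherwise $h_j$ earns zero and some $g_x$ earns a positive amount. This proves the claim, so $h_M\notin\Pi_t$.

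It follows that $\mathcal{PE}(\Pi_t)>0$. Indeed, $h_M$ exploits every mixture over $\Pi_t$ with mass outside the leaves, and some $g_x$ exploits every other mixture.

The reference run does not depend on $z$. With probability at least $1-t/M\ge1/2$, it returns neither $z$ nor $g_z$. In that event all payoffs against $\Pi_t$ agree in the two games. The answers, the restricted games and the function $\epsilon$ on $\Delta(\Pi_t)$ then agree too. So the run on $G_z$ also has $\mathcal{PE}(\Pi_t)>0$.

**Step 4: Approximate equilibria.** For this step, the reference game is the tree with each leaf $x$ replaced by copies $(x,1),\dots,(x,M)$. It has at most $(L+1)M^2$ strategies. A copy has the payoffs of $x$ against internal nodes, and
$$
U\big((x,j),(y,i)\big)=a\operatorname{sign}(j-i).
$$
Order the internal nodes first and then the copies lexicographically.

If a query uses only copies of index at most $i$, then all copies $(x,j)$ of a given leaf with $j\ge i+1$ tie against it. The oracle prefers the first of them. So the largest index grows by at most one per iteration and stays below $M$.

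To obtain $G_z$, replace the copies of $z$ by the single strategy $z$, in the same place in the order. It keeps its payoffs against internal nodes and earns $a$ against every remaining copy. Thus $z$ earns at least $(1-\eta)B$ against every other strategy. By Lemma A.4, $G_z$ is $L$-solvable.

With probability at least $1/2$, the reference run returns no copy of $z$ in $t$ iterations. In that event, against any mixture over $\Pi_t$, strategy $z$ earns in $G_z$ what $(z,M)$ earns in the reference game. This is the largest payoff of any copy of $z$. So $\epsilon$ agrees in the two games, and $z$ is a BR exactly when one of its copies is. The first BR in the reference game was never such a copy, so the answers agree as well. The run on $G_z$ therefore misses $z$, and its PE is at least $1-\eta$ after dividing by $B$.

**Step 5: Choosing $r$.** Take the largest $r$ with $5L^2r\le\eta B$ that also satisfies $(L+3)M\le N$ for (ii), or $(L+1)M^2\le N$ for (iii). Since $M=\Theta_L(r^{e_L})$ and $r+1$ violates one of the constraints,
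$$
M=\Omega_L(\min\{N,B^{e_L}\})\ \text{ in (ii)},\qquad M=\Omega_{L,\eta}(\min\{\sqrt N,B^{e_L}\})\ \text{ in (iii)}.
$$
Steps 3 and 4 show that more than $M/2$ iterations are needed with probability at least $1/2$.

If no $r\ge1$ qualifies, the relevant minimum is bounded in terms of $L$ and $\eta$. The claim then follows from the two-strategy game with $U(\pi_1,\pi_0)=B$, which needs one iteration. This proves (ii) and (iii). ∎
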